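# Sequential Convex Approximation for Multi-Follower Games Can Fail at Every Small Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequential convex approximation method of Lampariello, Sagratella, Sasso and Stein for bilevel programs whose followers play a Nash game up to positive tolerances. With exact subproblem solutions, its limit points are either stationary or merely Fritz John points. We show that tuning or randomizing the tolerances cannot exclude the second outcome. For every $p\ge3$ we construct one game with $p$ leader variables, two scalar followers, box constraints, a linear leader objective and strongly convex follower objectives of class $C^{p-1}$. For all tolerances in $(0,1]^2$, all proximal parameters and an open set of initial leader decisions, the exact method converges to a point at which the steepest descent direction is feasible. The smoothness is optimal up to one derivative: with $C^{p+1}$ objectives, Sard's theorem gives a constraint qualification at almost every tolerance. Even for $C^\infty$ objectives, the number of iterations needed to reach an approximate KKT point cannot be bounded in terms of the first $p-1$ derivatives.

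**Keywords:** single-leader multi-follower game, sequential convex approximation, constraint qualification, Fritz John point, Sard's theorem

**Mathematics Subject Classification:** 90C30, 90C26, 91A65, 65K05, 58K05

## 1 Introduction

We consider optimistic bilevel programs in which one leader faces several followers who play a Nash game. Lampariello, Sagratella, Sasso and Stein [5] describe the equilibria by one value function constraint per follower and relax the $\nu$-th constraint by a tolerance $\varepsilon_\nu>0$. They solve the resulting problem by Sequential Convex Approximation (SCA). When all subproblems are solved exactly, a limit point is stationary if the Mangasarian–Fromovitz Constraint Qualification (MFCQ) holds there. Otherwise it is only known to be a Fritz John point, which then says nothing about the leader's objective.

With one follower, a positive tolerance guarantees the MFCQ. With two it does not [5, Example 6.2]. In that example, however, the tolerances are tuned to create the degeneracy, and no run of the method is shown to approach it. One may therefore hope that the Fritz John alternative disappears for most tolerances.

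Earlier results support this hope. Sufficiently smooth constraints are regular for almost every right-hand side [10]. Semialgebraic constraints satisfy the MFCQ for all but finitely many diagonal perturbations [2]. In the experiments of [4], multipliers blow up only near isolated constraint levels. Analyses of related methods assume the MFCQ [3], or settle for Fritz John points in its absence [4, 6]. Convergence of a different feasible scheme to a nonstationary point is shown in [12, Appendix A], for one fixed constraint level.

We prove that, under the assumptions of [5], the hope is unfounded. Our results concern the exact version of the method and are as follows.

- For every $p\ge3$ there is a game with $p$ leader variables, two scalar followers, box constraints and strongly convex $C^{p-1}$ follower objectives on which the method converges to a nonstationary point for **every** $\varepsilon\in(0,1]^2$. This holds for every proximal parameter, every initial leader decision in a fixed open set, and every admissible initial approximate equilibrium. Moreover, the KKT residuals of the iterates stay above a positive constant, however large the multipliers are allowed to be (Theorem 4.5).
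- If such a game has $C^{p+1}$ objectives, the MFCQ holds throughout the feasible set for almost every tolerance (Proposition 5.1). For the MFCQ this order is exact (Example 5.2). For the behavior of the method, the order $p$ is the only one that we leave undecided.
- There are $C^\infty$ games, with uniformly bounded derivatives up to order $p-1$, on which the residual stays above the same constant for any prescribed number of iterations, simultaneously for all $\varepsilon\in(0,1]^2$ (Corollary 5.3).

Our starting point is Whitney's function that is nonconstant along an arc of critical points [13]. We obtain it from a Koch-type arc, following ideas in [1, 7]. Constructions of this kind were used for pathological subgradient sequences in [8].

Whitney's function supplies a degenerate point for each tolerance, but it gives an algorithm no reason to go there. The degenerate point for one tolerance is strictly feasible for all larger tolerances, so it cannot obstruct their runs. The new ingredient is a single funnel that steers each run to its own point of the arc. We know of no earlier example in which a feasible descent method fails for a whole open set of constraint levels.

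## 2 The game and the algorithm: definitions and known properties

The leader chooses $x\in X\subset\mathbb R^p$. Follower $\nu=1,\dots,N$ chooses $y^\nu\in Y_\nu\subset\mathbb R^{n_\nu}$ to minimize $\theta_\nu(x,y^\nu,y^{-\nu})$. We write $u=(x,y)$, $Y=\prod_\nu Y_\nu$, $n=\sum_\nu n_\nu$ and

$$\varphi_\nu(x,y^{-\nu})=\min_{y^\nu\in Y_\nu}\theta_\nu(x,y^\nu,y^{-\nu}),\qquad g_\nu=\theta_\nu-\varphi_\nu .$$

The problem is to minimize $F$ over

$$W_\varepsilon=\{u\in X\times Y: g_\nu(u)\le\varepsilon_\nu,\ \nu=1,\dots,N\}.$$

We put $E_\varepsilon(x)=\{y:(x,y)\in W_\varepsilon\}$.

The standing assumptions of [5] are that $X$ and the $Y_\nu$ are nonempty, compact and convex, that $F$ and the $\theta_\nu$ are convex and $C^1$ on $\mathbb R^{p+n}$, and that $\nabla F$ is Lipschitz on $X\times Y$. Some results there also use two further conditions:

**A1** the gradient of $\theta_\nu$ with respect to $(x,y^{-\nu})$ is uniformly Lipschitz in $y^\nu$;

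**A2** $\theta_\nu$ is uniformly strongly convex in $y^\nu$.

By [5, Proposition 2.1], $\varphi_\nu$ is convex and $C^1$, and its gradient is the partial gradient of $\theta_\nu$ at any best response. We regard $\varphi_\nu$ as a function of $u$. The subproblem at a base point $u$ is

$$\min_{u'\in X\times Y}\ F(u')+\tfrac\tau2\|u'-u\|^2\quad\text{s.t.}\quad c_\nu(u';u)\le0,\ \ \nu=1,\dots,N, \tag{P$(u)$}$$

where $c_\nu(u';u)=\theta_\nu(u')-\varphi_\nu(u)-\nabla\varphi_\nu(u)^\top(u'-u)-\varepsilon_\nu$.

**Algorithm 1** ([5], with $\eta=\overline\eta^k=0$ and $\breve\eta\le\overline\zeta=\varepsilon$)

> Data: $\varepsilon>0$, $\tau\ge0$, $x^0\in X$.
>
> Choose $y^0\in E_\varepsilon(x^0)$.
>
> For $k=0,1,\dots$, let $u^{k+1}$ solve P$(u^k)$.

A point $u\in W_\varepsilon$ is *stationary* if $\nabla F(u)^\top d\ge0$ for all $d$ in the tangent cone to $W_\varepsilon$ at $u$. The MFCQ *fails* at $u$ if some nonzero $\lambda\ge0$, supported on the active constraints, satisfies

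$$0\in\textstyle\sum_\nu\lambda_\nu\nabla g_\nu(u)+N_{X\times Y}(u). \tag{1}$$

**Theorem 2.1** ([5, Theorem 5.5(iii)]) *Let $\tau>0$. A limit point of Algorithm 1 is stationary if the MFCQ holds there, and is a Fritz John point otherwise.*

We measure approximate stationarity by

$$\operatorname{res}(u)=\inf_{\lambda\in\mathbb R^N}\operatorname{dist}\Big(0,\ \nabla F(u)+\textstyle\sum_\nu\lambda_\nu\nabla g_\nu(u)+N_{X\times Y}(u)\Big).$$

No sign, size or complementarity condition is placed on $\lambda$. A lower bound on res therefore also applies to the usual unscaled KKT residuals.

## 3 A Whitney arc and its smooth approximations

Fix $p\ge3$. In this section $c$ and $C$ denote positive constants that depend only on $p$ and on the choices fixed below. They may change from line to line.

An *edge* is a segment $[v,v+e]$ with $v\in\mathbb Z^p$ and $e\in\{\pm e_1,\dots,\pm e_p\}$. Its *diamond* is the convex set

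$$\{v+\sigma e+w:\ 0\le\sigma\le1,\ w\perp e,\ \|w\|_\infty\le\tfrac12\min\{\sigma,1-\sigma\}\}.$$

In the $\infty$-norm, a diamond lies within $1/4$ of its edge. Disjoint edges are at least $1$ apart, so their diamonds are at least $1/2$ apart. The diamonds of two distinct edges issuing from $v$ meet only at $v$. Indeed, for any other point $x$ of the diamond, $e$ is determined by the unique entry of $x-v$ of largest modulus. We use the same terms for scaled lattices.

Let $B$ be a large multiple of 6. Fix a Hamiltonian path of the grid $\{0,\frac1B,\dots,\frac16\}^{p-1}$ that starts at the origin. The *generator* is the following path from $0$ to $e_1$ in $B^{-1}\mathbb Z^p$. It makes $B$ steps in direction $e_1$. On reaching each hyperplane $x_1=i/B$ with $B/3\le i<2B/3$, it also traverses the Hamiltonian path in the other coordinates, alternately forward and backward.

Since $B/3$ is even, the generator returns to the axis. It is injective, has nondecreasing first coordinate, and lies in the diamond of $[0,e_1]$. Its number of steps is

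$$M=B+\tfrac B3\big((\tfrac B6+1)^{p-1}-1\big).$$

We fix $B$ so large that the exponent $a$ defined by $M=B^a$ satisfies

$$2\le p-1<a<p .$$

Call $[iM^{-j},(i+1)M^{-j}]$, $i\in\mathbb Z$, a *$j$-interval*. We define polygons $P_j:\mathbb R\to\mathbb R^p$ that map each $j$-interval affinely onto an edge of $B^{-j}\mathbb Z^p$. Let $P_0(t)=te_1$. To obtain $P_{j+1}$, replace each edge of $P_j$ by a copy of the generator with the same endpoints. The copy is scaled by $B^{-j}$, moved by a signed permutation and a translation, and traversed at constant speed.

**Lemma 3.1**

*(i) For $\vartheta\in[0,1]$, the map $(1-\vartheta)P_j+\vartheta P_{j+1}$ is injective and sends each $j$-interval into the diamond of the corresponding edge of $P_j$.*

*(ii) The $P_j$ converge to a continuous curve $\gamma$ with $\|\gamma(t)-P_j(t)\|_\infty\le2B^{-j}$ and*

$$|t-t'|\le C\|\gamma(t)-\gamma(t')\|^a\qquad(t,t'\in\mathbb R). \tag{2}$$

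**Proof.** (i) The inclusion follows from convexity of diamonds. On one $j$-interval the map is injective. For $\vartheta=1$ it traces a copy of the generator, and for $\vartheta<1$ its component along the edge is strictly increasing. It also agrees with $P_j$ at the ends of the interval. Diamonds of distinct edges meet only at common endpoints, so the map is globally injective whenever $P_j$ is. The case $\vartheta=1$ completes the induction on $j$.

(ii) By (i), $\|P_{j+1}(t)-P_j(t)\|_\infty\le B^{-j}$, which gives the first claim. The image under $\gamma$ of a $j$-interval lies within $\infty$-distance $\frac14\sum_{l\ge j}B^{-l}\le\frac13B^{-j}$ of the corresponding edge. If $|t-t'|>2M^{-j}$, the two edges are disjoint, and hence $\|\gamma(t)-\gamma(t')\|\ge\frac13B^{-j}$.

For $0<|t-t'|\le2M$, choose $j$ with $2M^{-j}<|t-t'|\le2M^{1-j}$ to obtain (2). For $|t-t'|>2M$, use $\|\gamma(t)-\gamma(t')\|\ge|t-t'|-4$. □

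**Lemma 3.2** *There is $H\in C^{p-1}(\mathbb R^p)$ such that, for all $x$, $t$ and $|\alpha|\le p-1$,*

$$|\partial^\alpha_x(H(x)-t)|\le C\|x-\gamma(t)\|^{a-|\alpha|}. \tag{3}$$

*In particular, $H(\gamma(t))=t$ and $\nabla H(\gamma(t))=0$.*

**Proof.** We use Whitney's extension theorem in the following form [11, Chapter VI, Theorem 4]. Let $Z$ be closed, let $m<a\le m+1$, and let $T_v$, $v\in Z$, be polynomials of degree at most $m$. Suppose that for $|\alpha|\le m$ and $v,v'\in Z$,

$$|\partial^\alpha T_v(v)|\le C,\qquad|\partial^\alpha(T_v-T_{v'})(v)|\le C\|v-v'\|^{a-|\alpha|}.$$

Then some $f\in C^m(\mathbb R^p)$ satisfies $|\partial^\alpha(f-T_v)(x)|\le C'\|x-v\|^{a-|\alpha|}$ for all $x$, all $v\in Z$ and $|\alpha|\le m$.

By Lemma 3.1(ii), this applies to $Z=\gamma(\mathbb R)$, $m=p-1$ and $T_{\gamma(t)}(x)=t-x_1$. Put $H(x)=f(x)+x_1$. □

We next smooth $\gamma$ at every scale $s>0$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals 1 near $1/B$ and 0 near 1. Let $P(t,s)=P_0(t)$ for $s\ge1$, and

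$$P(t,s)=P_j(t)+\vartheta(B^js)\big(P_{j+1}(t)-P_j(t)\big)\qquad\text{for }B^{-j-1}\le s\le B^{-j}.$$

Fix a smooth even probability density $\phi$ supported in $[-1,1]$. For parameters $\delta,\rho\in(0,1)$ and for $0<s<9$, define

$$\Gamma(t,s)=\int P(t-\delta s^a\sigma,s)\,\phi(\sigma)\,d\sigma,\qquad V(x,s)=\frac{\operatorname{dist}(x,\Gamma(\mathbb R,s))^2}{(\rho s)^2}.$$

The map $\Gamma$ is $C^\infty$, the function $V$ is continuous, and $\Gamma(t,s)=te_1$ for $s\ge1$. Let $\mathcal T=\{(x,s):0<s<9,\ V(x,s)<1\}$.

**Lemma 3.3** *The parameters $\delta,\rho$ can be chosen so that, for $(x,s)\in\mathcal T$, the function $t\mapsto\|x-\Gamma(t,s)\|$ has a unique minimizer $\pi(x,s)$. The functions $\pi$ and $V$ are $C^\infty$ on $\mathcal T$. There they satisfy, for $1\le|\alpha|\le p-1$,*

$$|\partial^\alpha\pi|\le Cs^{a-|\alpha|},\qquad|\partial^\alpha V|\le Cs^{-|\alpha|},\qquad\|x-\gamma(\pi)\|\le Cs, \tag{4}$$

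$$\|\nabla_x\pi\|\ge cs^{a-1},\qquad\nabla_x\pi^\top\nabla_xV=0,\qquad\|\nabla_xV\|^2\ge4V/s^2. \tag{5}$$

**Proof.** For $1\le s<9$ we have $\pi=x_1$, and all claims are immediate. For $B^{-j-1}\le s\le B^{-j}$, pass to the variables

$$M^jt-i,\qquad B^js,\qquad B^j\big(x-P_j(iM^{-j})\big),\qquad i\in\mathbb Z,$$

and call them $t,s,x$ again. Since $M=B^a$, the formulas defining $\Gamma$ and $V$ are unchanged. On $[-6,6]\times[1/B,1]$, the rescaled $P$ is one of finitely many maps, whatever $i$ and $j$ are. In these variables we claim that, for small $\delta$,

$$\|\Gamma(t,s)-\Gamma(t',s)\|\ge c\min\{|t-t'|,1\}. \tag{6}$$

If $|t-t'|>2$, then $P(t,s)$ and $P(t',s)$ lie in diamonds of disjoint edges and are at least $1/2$ apart. If $1/(2M)\le|t-t'|\le2$, their distance has a positive lower bound by Lemma 3.1(i), compactness and finiteness. Since $\|\Gamma-P\|\le M\delta$, both cases of (6) follow once $\delta<1/(4M)$ is fixed small enough.

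If $|t-t'|\le1/(2M)$, the $\delta$-neighborhood of $[t,t']$ contains at most one breakpoint of $P(\cdot,s)$. Thus $\partial_t\Gamma$, and its average over $[t,t']$, lie in the segment joining two consecutive velocities of $P(\cdot,s)$. By injectivity this segment misses the origin. Its distance from the origin is bounded below, again by compactness and finiteness. This proves (6).

In particular $\|\partial_t\Gamma\|\ge c$. By finiteness, the derivatives of $\Gamma$ of any fixed positive order are uniformly bounded.

Now suppose $\|x-\Gamma(t,s)\|<\rho$. For small $\rho$, (6) confines all parameters with this property to an interval of length $O(\rho)$. On that interval $\|x-\Gamma\|=O(\rho)$, so

$$J:=\partial_t^2\,\tfrac12\|x-\Gamma\|^2=\|\partial_t\Gamma\|^2-(x-\Gamma)^\top\partial_t^2\Gamma\ge c^2/2 .$$

The minimizer is therefore unique. The implicit function theorem, applied to $(x-\Gamma)^\top\partial_t\Gamma=0$, shows that $\pi$ and $V$ are smooth with uniformly bounded derivatives. It also gives

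$$\nabla_x\pi=\partial_t\Gamma/J,\qquad\nabla_xV=2\big(x-\Gamma(\pi,s)\big)/(\rho s)^2 .$$

Undoing the scaling yields (5) and the derivative bounds in (4). The last bound in (4) holds because $\Gamma-P$, $P-P_j$ and $P_j-\gamma$ are all $O(B^{-j})$. □

## 4 The case when the followers' objectives are of class $C^{p-1}$

### 4.1 The game

The two followers' constraints will combine into $|h(x,s)|\le r$, where $s=y^1+y^2$ is the leader's objective and $r$ depends on the tolerances. Lowering $s$ raises $h$, and the leader compensates by sliding $x$ along $\Gamma(\cdot,s)$. As $s\downarrow0$ this curve becomes infinitely long, so the compensation becomes ineffective at every level $r$.

Fix a smooth function $\chi$ that equals 1 on $(-\infty,1/2]$ and 0 on $[3/4,\infty)$. On $\mathcal T$ put

$$G=\pi+s^aV,\qquad U=s^a\big(V-\tfrac14\big),\qquad R=\chi(V)\,\big(G-H(x)\big).$$

Extend $R$ by zero to $\mathbb R^p\times(-\infty,9)$. By (3) with $t=\pi$, by (4) and by Leibniz' rule, $|\partial^\alpha R|\le Cs^{a-|\alpha|}$ for $s>0$ and $|\alpha|\le p-1$. These bounds vanish as $s\downarrow0$, so $R$ is of class $C^{p-1}$.

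Let $\mathcal T'=\{(x,s)\in\mathcal T:V<1/2\}$. Using (4) and (5), fix $C_1\ge2$ such that $|\partial_sR|\le C_1s^{a-1}$ for $s>0$ and

$$\|\nabla G\|,\ \|\nabla U\|\le C_1s^{a-1},\qquad\|\nabla_xG\|\ge s^{a-1}/C_1\qquad\text{on }\mathcal T'. \tag{7}$$

Set $\kappa=1/(4C_1^2)\le1/16$ and $K=100C_1^3$, and define

$$h(x,s)=H(x)+R(x,s)-K\max\{s,0\}^a,\qquad\Phi_r=U+\kappa(r-h).$$

Then $h$ is of class $C^{p-1}$. It equals $H(x)$ for $s\le0$, and it equals $G-Ks^a$ on $\mathcal T'$.

**Lemma 4.1** *For $s>0$ we have $-2Kas^{a-1}\le\partial_sh<0$. On $\mathcal T'$, for every $r$,*

$$\|\nabla_x\Phi_r\|\le2C_1s^{a-1},\qquad\partial_s\Phi_r\ge48C_1s^{a-1},\qquad\|\nabla^2\Phi_r\|\le Cs^{a-2}. \tag{8}$$

*At points of $\mathcal T'$ with $V\ge1/8$,*

$$\nabla_x\Phi_r^\top\nabla_xh\ge\frac{s^{a-1}}{4C_1}\|\nabla_xh\|. \tag{9}$$

**Proof.** The first claim follows from $Ka>C_1$. The bounds (8) follow from (4), (7) and $\kappa Ka\ge50C_1$. If $V\ge1/8$, then (5) and (7) give

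$$\nabla_x\Phi_r^\top\nabla_xh=s^{2a}\|\nabla_xV\|^2-\kappa\|\nabla_xG\|^2\ge\big(4V-\tfrac14\big)s^{2a-2}\ge\tfrac14s^{2a-2}.$$

Since $\|\nabla_xh\|\le C_1s^{a-1}$, this implies (9). □

On the set $\{(x,s)\in\mathcal T':s\le3,\ |h|\le1\}$ the function $\pi=h+s^a(K-V)$ is bounded. By (4), so is $x$. Let $X$ be a cube containing all these $x$ in its interior, and let

$$Y_1=Y_2=[-4,4],\qquad F(x,y)=y^1+y^2 .$$

From now on $s=y^1+y^2$, and functions of $(x,s)$ are also regarded as functions of $u$. Fix a smooth function $\psi(u)$ that has compact support in $\{s<9\}$ and equals 1 near $X\times Y$. For $\nu=1,2$ define

$$q_\nu(u)=\psi(u)h(x,s)+A(y^{-\nu}-y^\nu),\qquad\theta_\nu(u)=q_\nu(u)^2+A^2\big(\|x\|^2+(y^{-\nu})^2\big). \tag{10}$$

The last term does not affect best responses. It is the convexifying term used in [5, Proposition 7.1].

The number $A\ge1$ is chosen last. Below, the constants $C$ and the required size of $A$ never depend on $\varepsilon$, $\tau$ or the iterate, and $C$ does not depend on $A$.

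**Proposition 4.2** *For large $A$, the following hold.*

*(i) The Hessians $\nabla^2\theta_\nu$ are bounded and satisfy $\nabla^2\theta_\nu\succeq\frac12A^2I$ on $\mathbb R^{p+2}$. Hence the standing assumptions, A1 and A2 hold.*

*(ii) On $X\times Y$ we have $g_\nu\le q_\nu^2$, with equality if $|y^{-\nu}|\le3$.*

**Proof.** (i) The function $\theta_\nu$ is the sum of $A^2\big(\|x\|^2+(y^{-\nu})^2+(y^{-\nu}-y^\nu)^2\big)$ and a compactly supported function with Hessian $O(A)$. The Hessian of the first summand has smallest eigenvalue $(3-\sqrt5)A^2>\frac34A^2$.

(ii) We have $g_\nu=q_\nu^2-\min_{y^\nu\in Y_\nu}q_\nu^2$. Take $A>\max_{X\times Y}|h|$. If $|y^{-\nu}|\le3$, then $q_\nu$ is positive at $y^\nu=-4$ and negative at $y^\nu=4$, so the minimum is zero. □

Consequently, if $x\in\operatorname{int}X$ and $|y^1|,|y^2|<3$, then $\varphi_\nu=A^2(\|x\|^2+(y^{-\nu})^2)$ near $u$. In that case

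$$c_\nu(u';u)=q_\nu(u')^2+A^2\big(\|x'-x\|^2+(y'^{-\nu}-y^{-\nu})^2\big)-\varepsilon_\nu . \tag{11}$$

### 4.2 The behavior of the algorithm

Let $\varepsilon\in(0,1]^2$ and $\tau\ge0$. Put $r_\nu=\sqrt{\varepsilon_\nu}$ and $r=(r_1+r_2)/2$. On $X\times Y$,

$$q_1+q_2=2h,\qquad q_1-q_2=2A(y^2-y^1). \tag{12}$$

We show that the iterates cannot leave the set

$$\mathcal S=\{u\in X\times Y:\ |q_1|\le r_1,\ |q_2|\le r_2,\ (x,s)\in\mathcal T',\ s\le3,\ \Phi_r\le0\}.$$

**Lemma 4.3** *Let $u\in\mathcal S$.*

*(i) We have $x\in\operatorname{int}X$ and $|y^1|,|y^2|\le2$. This does not require $\Phi_r\le0$.*

*(ii) We have $V\le1/4$ and $0\le r-h\le s^a/(4\kappa)$.*

*(iii) There is $v$ with $\nabla F^\top v=-1$ such that $u+\sigma v$ is strictly feasible for* P$(u)$ *for all small $\sigma>0$.*

**Proof.** By (12), $|h|\le r\le1$ and $|y^1-y^2|\le1$. Together with the choice of $X$ and $0<s\le3$, this gives (i). Part (ii) follows from $h\le r$ and $\Phi_r\le0$.

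By (7), $\nabla_xh\ne0$. Hence (12) shows that $\nabla F,\nabla q_1,\nabla q_2$ are linearly independent. Choose $v$ with $\nabla F^\top v=-1$ and $\nabla q_\nu^\top v=-q_\nu$. Then (11) gives

$$c_\nu(u+\sigma v;u)=(1-2\sigma)q_\nu(u)^2-\varepsilon_\nu+O(\sigma^2)\le-2\sigma\varepsilon_\nu+O(\sigma^2),$$

which is negative for small $\sigma>0$. □

**Lemma 4.4** *For large $A$, if $u\in\mathcal S$ and $u^+$ solves* P$(u)$*, then $u^+\in\mathcal S$ and $s_+:=F(u^+)\in[s/2,s]$.*

**Proof.** Write $d=u^+-u=(d_x,d_1,d_2)$, $d_s=d_1+d_2$ and $\Delta=(d_x,d_s)$, so that $\|\Delta\|\le2\|d\|$. Since $u$ is feasible for P$(u)$, we have $d_s\le0$. By (11), $|q_\nu(u^+)|\le r_\nu$.

*Step 1: the step is short.* By (11) and $r_\nu\le1$,

$$A^2(\|d_x\|^2+d_{3-\nu}^2)\le r_\nu^2-q_\nu(u^+)^2\le2\big(r_\nu-q_\nu(u^+)\big).$$

Summing over $\nu$ gives $A^2\|d\|^2\le4(r-h(u^+))$.

At $u$ we have $r-h\le Cs^a$ and $\|\nabla h\|\le Cs^{a-1}$, and $\nabla^2h$ is bounded on $X\times Y$. Since $a>2$ and $s\le3$, Taylor's formula gives $r-h(u^+)\le C(s^2+\|d\|^2)$. For large $A$ we conclude that

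$$\|d\|\le Cs/A. \tag{13}$$

In particular $s_+\ge s/2$. By (4) and (13), $V$ changes by at most $C/A$ along the segment from $u$ to $u^+$ as long as the segment stays in $\mathcal T$. Since $V(u)\le1/4$, the whole segment stays in $\mathcal T'$. By Lemma 4.3(i), $u^+$ is interior to $X\times Y$. It remains to prove $\Phi_r(u^+)\le0$.

*Step 2: optimality conditions.* From here on, functions without an argument are evaluated at $u^+$. By Lemma 4.3(iii), the convex problem P$(u)$ satisfies Slater's condition, so it has multipliers $\lambda_1,\lambda_2\ge0$. Put

$$\mu_\nu=2\lambda_\nu q_\nu,\qquad\mu=\mu_1+\mu_2,\qquad\omega=\tau+2A^2(\lambda_1+\lambda_2).$$

The equation $\nabla F+\tau d+\sum_\nu\lambda_\nu\nabla c_\nu=0$ forces $\omega>0$. Its components are

$$\begin{aligned}
\omega d_x+\mu\nabla_xh&=0,\\
1+\mu\,\partial_sh+A(\mu_2-\mu_1)+(\tau+2A^2\lambda_2)d_1&=0,\\
1+\mu\,\partial_sh+A(\mu_1-\mu_2)+(\tau+2A^2\lambda_1)d_2&=0.
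\end{aligned}\tag{14}$$

Adding and subtracting the last two lines yields

$$|1+\mu\,\partial_sh|\le\omega\|d\|,\qquad A|\mu_1-\mu_2|\le\omega\|d\|. \tag{15}$$

The function $c_\nu(\cdot;u)$ has the same Hessian as $\theta_\nu$, so

$$0\ge c_\nu(u;u)\ge c_\nu-\nabla c_\nu^\top d+\tfrac14A^2\|d\|^2.$$

Multiply by $\lambda_\nu$, sum over $\nu$, and use complementarity and the multiplier equation. This gives

$$-d_s\ge\big(\tau+\tfrac14A^2(\lambda_1+\lambda_2)\big)\|d\|^2\ge\tfrac18\omega\|d\|^2. \tag{16}$$

*Step 3: an alternative.* We claim that either $\Phi_r(u^+)\le0$ or

$$\nabla_x\Phi_r^\top d_x+\partial_s\Phi_r\,d_s\le-\frac{s_+^{a-1}}{4C_1}\|\Delta\|. \tag{17}$$

Suppose first that $\omega\|d\|\ge1/2$. Then (16) gives $-d_s\ge\|d\|/16$. By (8), the left side of (17) is at most $-C_1s_+^{a-1}\|d\|$, so (17) holds.

Suppose now that $\omega\|d\|<1/2$. Since $\partial_sh<0$, (15) gives $\mu\ge1/(2|\partial_sh|)$. For $A\ge2\max_{X\times Y}|\partial_sh|$, it also gives $|\mu_1-\mu_2|\le\mu/2$. Therefore

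$$\mu_\nu\ge\frac1{8|\partial_sh|}>0,\qquad\nu=1,2.$$

So both constraints are active and both $q_\nu$ are positive. From $\omega\ge A^2\mu_\nu/q_\nu$ and $\omega\|d\|<1/2$ we get $\|d\|\le4|\partial_sh|q_\nu/A^2$. Activity then implies

$$r_\nu-q_\nu=\frac{r_\nu^2-q_\nu^2}{r_\nu+q_\nu}\le\frac{A^2\|d\|^2}{2q_\nu}\le\frac{8(\partial_sh)^2}{A^2}\le\frac{Cs_+^{2a-2}}{A^2}\le s_+^a$$

for large $A$. Hence $r-h\le s_+^a$.

If $V\le1/8$, it follows that $\Phi_r\le(\kappa-\frac18)s_+^a\le0$. If $V>1/8$, note that $d_x$ is a negative multiple of $\nabla_xh$, by (14). Then (9), (8) and $d_s\le0$ give (17). This proves the claim.

*Step 4: conclusion.* If (17) holds, Taylor's formula at $u^+$ and (8) yield

$$\Phi_r(u^+)-\Phi_r(u)\le-\frac{s_+^{a-1}}{4C_1}\|\Delta\|+Cs_+^{a-2}\|\Delta\|^2 .$$

By (13), the right side is nonpositive for large $A$. Thus $\Phi_r(u^+)\le\Phi_r(u)\le0$. □

We now fix $A$, which completes the definition of the game.

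**Theorem 4.5** *Let $p\ge3$. The game (10) has $p$ leader variables, two scalar followers, box constraints, a linear leader objective and strongly convex follower objectives of class $C^{p-1}$. It satisfies the standing assumptions, A1 and A2.*

*There are a nonempty open set $\mathcal U\subset X$ and a constant $c_0>0$ such that, for every $\varepsilon\in(0,1]^2$, $\tau\ge0$, $x^0\in\mathcal U$ and $y^0\in E_\varepsilon(x^0)$, Algorithm 1 behaves as follows.*

*(i) The iterates converge to a point $\widehat u$ that depends only on $\varepsilon$.*

*(ii) We have $\widehat u-\sigma\nabla F\in W_\varepsilon$ for all $\sigma\in[0,3]$. Hence $\widehat u$ is neither stationary nor a local minimizer.*

*(iii) We have $\operatorname{res}(u^k)\ge c_0$ for all $k$.*

**Proof.** Let $\bar x=K2^ae_1$. For $1\le s<9$ we have $V(\bar x,s)=0$ and $h(\bar x,s)=K(2^a-s^a)$. Choose an open ball $\mathcal U\subset X$ about $\bar x$ on whose closure

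$$h(x,1)>1,\qquad h(x,3)<-1,\qquad V(x,s)<\tfrac18\quad(1\le s\le3).$$

Let $x^0\in\mathcal U$. Since $h$ is nonincreasing in $s$,

$$h(x^0,s)>1\ \text{ for }s\le1,\qquad h(x^0,s)<-1\ \text{ for }s\ge3. \tag{18}$$

At $x^0$, the function $q_\nu$ is negative at $y^\nu=4$ for every $y^{-\nu}\in[-4,4]$. For $y^{-\nu}\le3$ this follows from the size of $A$, and for $y^{-\nu}>3$ from (18). Likewise $q_\nu$ is positive at $y^\nu=-4$. Thus $g_\nu(x^0,\cdot)=q_\nu(x^0,\cdot)^2$ on all of $Y$.

Every $y^0\in E_\varepsilon(x^0)$ therefore satisfies $|q_\nu|\le r_\nu$. By (12) and (18), $|h|\le1$ and $1<s<3$ at $u^0$. Hence $\Phi_r(u^0)\le-\frac18+2\kappa\le0$, and $u^0\in\mathcal S$. By Lemma 4.4 all iterates lie in $\mathcal S$, and $s_k=F(u^k)$ decreases to some $s_\infty\ge0$.

(i) Suppose $s_\infty>0$. By Lemma 4.3(ii), the set $\mathcal S\cap\{s\ge s_\infty\}$ is compact, so a subsequence of the iterates converges to some $\bar u\in\mathcal S$. Take $v$ from Lemma 4.3(iii) at $\bar u$. Fix $\sigma>0$ so small that $\bar u+\sigma v$ is strictly feasible for P$(\bar u)$ and $\frac\tau2\sigma\|v\|^2<1$. This point is feasible for P$(u^k)$ far enough along the subsequence. Therefore

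$$s_\infty\le s_{k+1}\le s_\infty-\sigma+\tfrac\tau2\|\bar u+\sigma v-u^k\|^2\longrightarrow s_\infty-\sigma+\tfrac\tau2\sigma^2\|v\|^2<s_\infty,$$

a contradiction. So $s_k\to0$.

Lemma 4.3(ii) now gives $h(u^k)\to r$, and thus $\pi(u^k)\to r$. By (4), $x^k\to\gamma(r)$. Since $q_\nu\le r_\nu$ and $q_1+q_2=2h$, we also have $q_\nu(u^k)\to r_\nu$. By (12), the iterates converge to

$$\widehat u=\Big(\gamma(r),\ \frac{r_2-r_1}{4A},\ \frac{r_1-r_2}{4A}\Big).$$

(ii) Here $\nabla F=(0,1,1)$. For $0\le\sigma\le3$, the point $\widehat u-\sigma\nabla F$ lies in $X\times Y$ and has $s\le0$. There $h=H(\gamma(r))=r$, so $q_\nu=r_\nu$. Proposition 4.2(ii) gives $g_\nu\le\varepsilon_\nu$.

(iii) The point $u^k$ is interior to $X\times Y$, and $g_\nu=q_\nu^2$ near it. Given $\lambda\in\mathbb R^2$, put $\mu=2\sum_\nu\lambda_\nu q_\nu$. The vector $\nabla F+\sum_\nu\lambda_\nu\nabla g_\nu$ has $x$-part $\mu\nabla_xh$, and its two $y$-entries have mean $1+\mu\,\partial_sh$. Either this mean has modulus at least $1/2$, or $|\mu|\ge1/(2|\partial_sh|)$. In the second case, (7) and Lemma 4.1 give $\|\mu\nabla_xh\|\ge1/(4KaC_1)$. So we may take $c_0=1/(4KaC_1)$. □

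We add three remarks.

- The upper limit 1 on the tolerances is a normalization. Multiplying both $\theta_\nu$ by a constant covers any prescribed bounded range.
- The failure extends to every $N\ge2$. Add followers with $\theta_\nu=(y^\nu)^2$ and $Y_\nu=[-1,1]$, whose variables decouple in each subproblem.
- At $\widehat u$, both strongly convex constraints of P$(\widehat u)$ are active and their gradients point in opposite directions. The feasible set of this subproblem is therefore $\{\widehat u\}$. Optimality over that set, as asserted in [5, Corollary 5.6(ii)], carries no information here.

## 5 On constraint qualifications for smoother games

The next result shows that the smoothness in Theorem 4.5 cannot be raised by two orders. Its proof is the Sard argument of [10], applied face by face because the value functions need not be twice differentiable.

**Proposition 5.1** *In addition to the standing assumptions and A2, let $X$ and the $Y_\nu$ be polytopes, and let the $\theta_\nu$ be of class $C^m$ with $m\ge\max\{2,p+n-1\}$. Then, for almost every $\varepsilon>0$, the MFCQ holds throughout $W_\varepsilon$. For these $\varepsilon$ and for $\tau>0$, every limit point of Algorithm 1 is stationary.*

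**Proof.** For a face $Z_\nu$ of $Y_\nu$, let $\varphi_{\nu,Z_\nu}$ be the minimum of $\theta_\nu$ over $y^\nu\in\operatorname{aff}Z_\nu$. By A2 and the implicit function theorem, the minimizer is of class $C^{m-1}$. The gradient of $\varphi_{\nu,Z_\nu}$ is the partial gradient of $\theta_\nu$ at this minimizer, so $\varphi_{\nu,Z_\nu}$ is of class $C^m$.

Suppose the MFCQ fails at $u\in W_\varepsilon$, and let $I$ be the support of the multiplier in (1). If $I=\{\nu\}$, then (1) makes $y^\nu$ a best response, contradicting $g_\nu(u)=\varepsilon_\nu>0$. Hence $|I|\ge2$.

Let $Z$ be the face of $X\times Y$ containing $u$ in its relative interior. Let $Z_\nu$ be the face of $Y_\nu$ containing follower $\nu$'s best response in its relative interior. That response also minimizes $\theta_\nu$ over $\operatorname{aff}Z_\nu$. So $\varphi_\nu$ and $\varphi_{\nu,Z_\nu}$ have the same value and gradient at $u$. By (1), the vector $(\varepsilon_\nu)_{\nu\in I}$ is a critical value of

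$$(\theta_\nu-\varphi_{\nu,Z_\nu})_{\nu\in I}:\ \operatorname{aff}Z\to\mathbb R^{I}.$$

Sard's theorem [9] states that the critical values of a $C^m$ map $\mathbb R^i\to\mathbb R^j$ form a null set if $m\ge\max\{1,i-j+1\}$. Here $i-j+1\le p+n-1$. There are finitely many choices of $I$ and of the faces, so the exceptional $\varepsilon$ form a null set. The last claim follows from Theorem 2.1. □

For two scalar followers the hypothesis reads $m\ge p+1$. As a condition for the MFCQ, it cannot be weakened.

**Example 5.2** Let $p\ge2$, and take $\gamma$ and $H$ from Section 3 in dimension $p+1$, so that $H$ is of class $C^p$. Use (10) with $h(x,s)=H(x,s)$ and $X=[-2,2]^p$. The proof of Proposition 4.2 applies unchanged.

For $\varepsilon\in(0,1]^2$, consider the point with $(x,s)=\gamma(r)$ and $y^2-y^1=(r_1-r_2)/(2A)$. The arc $\gamma([0,1])$ lies within $\infty$-distance $1/3$ of $[0,e_1]$, so this point is interior to $X\times Y$ and $g_\nu=q_\nu^2$ near it. There $q_\nu=r_\nu$ and $\nabla q_1=-\nabla q_2$. Hence the MFCQ fails somewhere in $W_\varepsilon$ for every $\varepsilon\in(0,1]^2$. We do not claim that the algorithm converges to these points.

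Finally, the guarantee of Proposition 5.1 has no quantitative version in terms of derivatives of order below $p$.

**Corollary 5.3** *Let $p\ge3$ and $T\in\mathbb N$. The follower objectives of Theorem 4.5 have arbitrarily small $C^{p-1}$ perturbations that are of class $C^\infty$, satisfy the standing assumptions, A1 and A2, and have the following property. For all $\varepsilon\in(0,1]^2$, $\tau\ge0$, $x^0\in\mathcal U$ and $y^0\in E_\varepsilon(x^0)$, Algorithm 1 satisfies $\operatorname{res}(u^k)\ge c_0$ for $k=0,\dots,T$.*

**Proof.** In the original game, Lemma 4.4 gives $s_k\ge2^{-k}$. So for $k\le T$, the pairs $(x^k,s_k)$ of all these runs lie in the compact set

$$\mathcal K=\{(x,s):x\in X,\ 2^{-T}\le s\le3,\ V\le\tfrac14\}\subset\mathcal T'.$$

The function $h$ is $C^\infty$ on $\mathcal T'$. Let $\beta$ be a smooth function with compact support in $\mathcal T'$ that equals 1 near $\mathcal K$. In (10), replace $h$ by $\beta h+(1-\beta)h_\sigma$, where $h_\sigma$ is a mollification of $h$ of width $\sigma$.

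The new objectives are $C^\infty$ and tend to the old ones in $C^{p-1}$ as $\sigma\downarrow0$. For small $\sigma$, their Hessians are bounded and at least $\frac14A^2I$, and Proposition 4.2(ii) remains true. So does (18) on $\mathcal U\times[-8,8]$. Since $\mathcal U\times[1,3]\subset\mathcal K$, the sets $E_\varepsilon(x^0)$ are unchanged.

For $k<T$, the optimality conditions of P$(u^k)$ at $u^{k+1}$ involve $h$ only through its value and gradient at $u^{k+1}$. They therefore hold in the new game with the same multipliers. Since $\omega>0$, the Lagrangian is strongly convex, and $u^{k+1}$ is the unique solution. The iterates $u^0,\dots,u^T$ and their residuals are thus the same in both games. □

## 6 Conclusions

Under the assumptions of [5], the Fritz John alternative in Theorem 2.1 cannot be removed by making the tolerances small, by drawing them at random from a bounded range, or by changing the proximal parameter. No fixed finite order of smoothness removes it in all dimensions.

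For $p\ge3$ leader variables, two strongly convex scalar followers and box constraints, $C^{p-1}$ objectives allow failure at every tolerance in $(0,1]^2$. With $C^{p+1}$ objectives and $\tau>0$, all limit points are stationary at almost every tolerance. We have not determined whether the method can fail on a set of tolerances of positive measure when the objectives are $C^p$. Our results also do not cover variants that change the tolerances during a run.
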